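# How Much Can a Private Classifier Hide? An Exact Identifiability Threshold for the Gradient of One Shared Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypernetwork Federated Learning (HyperFL) keeps each client's classifier private, and its authors argue that this prevents gradient inversion. We determine how far this holds when the server sees one exact gradient of one dense layer of width $w$, computed on $B\ge2$ affinely independent inputs. Take a smooth rectifier such as softplus, GELU or SiLU, and a private $K$-class softmax classifier. For almost all weights, a continuum of batches explains the gradient if and only if
$$(K-1)(w+1)>B(w+1-B).$$
Otherwise the candidates are countable, and $2K-1$ further neurons make the batch unique up to order. Protection is therefore not monotone in the batch size: small and large batches can stay ambiguous while intermediate ones are determined. For single-label batches and a generically perturbed activation, no analytic classifier that uses every feature leaves a continuum with $B(w+1-B)$ or fewer parameters, for $B\le w$. The results concern identifiability, and we claim no efficient attack.

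## 1 Introduction

Clients in federated learning share gradients, and gradient inversion attacks try to recover the training inputs from them (Zhu, Liu, and Han 2019; Geiping et al. 2020). Guo et al. (2025) proposed HyperFL as a defense that needs neither noise nor cryptography. A shared hypernetwork generates the feature extractor, while an embedding and the classifier stay on the client. Their privacy analysis turns on the classifier: an attacker who lacks it cannot compute the gradient of a candidate input. The successor framework HyperFL++ repeats this argument (Guo et al. 2026).

An attacker can, however, treat the classifier as one more unknown. What then matters is whether a wrong batch and a wrong classifier can produce the right gradient. We ask:

> *For which batch sizes does a private classifier leave the inputs undetermined, and could a classifier of another design do better?*

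A count suggests the answer. The gradient of a dense layer of width $w\ge B$ typically reveals the affine hull of the $B$ inputs. Within that hull the batch has $B(B-1)$ unknown coordinates, and the gradient supplies $wB$ numbers. The classifier must absorb the surplus of $B(w+1-B)$ equations. Counting cannot prove exposure, because the equations may be dependent. Our main work is to show that they have full rank, exactly up to the boundary.

For one exact gradient, affinely independent inputs and almost all weights, our contributions are:

- **An exact threshold.** With one shared layer, a smooth rectifier and a softmax classifier, a continuum of candidates exists exactly when the classifier has more than $B(w+1-B)$ free parameters. With $2K-1$ neurons beyond the threshold, the batch is unique (Theorem 1).
- **A lower bound for other classifiers.** On single-label batches with $B\le w$, every analytic classifier that uses all features needs more than $B(w+1-B)$ parameters, once the activation is generically perturbed (Theorem 2).
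- **A limit set by depth.** If two consecutive dense layers are shared, both gradients have rank $B$, and $w\ge2B-1$, then the batch is unique whatever the classifier is (Theorem 3).

## 2 Related Work

**Gradient Inversion Attacks.** One input can be read off the gradient of a dense layer (Phong et al. 2017; Geiping et al. 2020). Kariyappa et al. (2023) treat batches as an unmixing problem. SPEAR (Dimitrov et al. 2024) recovers batches exactly from low rank and the exact zeros of ReLU gradients. We borrow the reduction to a $B\times B$ mixing matrix, but our activations generically produce no zeros. Recent exact attacks add certificates and peeling (Diana et al. 2026; Shariati and Alambardar Meybodi 2026). Wang, Lee, and Lei (2023) prove approximate recovery for a class of activations, with all weights chosen by the attacker.

**Limits of Reconstruction.** Zhu and Blaschko (2021) compare numbers of equations and unknowns. Zhang et al. (2024) prove a dimension condition for local non-identifiability and note that it is only sufficient. Pan et al. (2022) study ReLU neurons that fire on a single example, which resemble our limiting activation patterns. Private classifiers are common in personalized learning (Collins et al. 2021), but we know of no earlier necessary and sufficient condition for them to hide a batch.

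**Generic Identifiability.** Jacobian matroids, and the use of extra generic measurements to pass from finitely many solutions to one, are familiar from matrix completion (Király, Theran, and Tomioka 2015; Pimentel-Alarcón, Boston, and Nowak 2016). Theorem 3 combines a span test like that of DAGER (Petrov et al. 2024) with the dimension argument of Sontag (2002).

## 3 Method

### 3.1 Problem Formulation

A client has inputs $x_1,\dots,x_B\in\mathbb R^n$ with labels $y_1,\dots,y_B$. Let $X$ have columns $(x_j,1)$. The shared layer has weights and biases $W\in\mathbb R^{w\times(n+1)}$ and activation $\sigma$. Put $T=WX$ and $Z=\sigma(T)$, with columns $z_j$.

The classifier and loss together form an analytic function $\ell_y(z;\phi)$ of the features $z\in\mathbb R^w$ and private parameters $\phi\in\mathbb R^D$. Let $U$ have columns $\nabla_z\ell_{y_j}(z_j;\phi)$. The gradient of the summed loss with respect to $W$ is
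$$G=\Delta X^\top,\qquad \Delta=\sigma'(T)\odot U .$$
The *effective size* $\rho\le D$ of the classifier is the largest rank of $\partial U/\partial\phi$ over all $(Z,\phi)$.

The server knows $W$, $G$, $B$ and the architecture. Its *candidate set* $\mathcal S$ consists of all batches $X'$ of size $B$ that give gradient $G$ at $W$ for some classifier parameters and some labels. When the labels are declared known, only the true labels are allowed.

For the *softmax classifier*, put $k=K-1\ge1$, number the classes $0,\dots,k$, and subtract the logit of class $0$ from all logits. Then $\phi=(C,b)\in\mathbb R^{k\times w}\times\mathbb R^k$, and cross-entropy gives
$$U=C^\top R,\qquad r_j=p_j-e_{y_j},\qquad p_j=\frac{\exp(Cz_j+b)}{1+\mathbf 1^\top\exp(Cz_j+b)},$$
where $R$ has columns $r_j$ and $e_0=0$.

### 3.2 From the HyperFL Upload to the Shared Layer

HyperFL's hypernetwork ends in a dense layer, which we take to include its bias. It generates extractor parameters $\theta=Va+d$, where the hidden vector $a$ depends on the private embedding. Let $g$ be the gradient with respect to $\theta$.

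The hypernetwork gradient contains $\nabla_d=g$ and $\nabla_V=ga^\top$. If $g\ne0$, the dense-layer identity of Phong et al. therefore gives the server $a$, $\theta$ and $g$. Conversely, changing the batch and classifier while preserving the embedding and $g$ leaves the hypernetwork gradient unchanged. So for a one-layer extractor, $\mathcal S$ is exactly the set of batches consistent with the hypernetwork gradient.

## 4 Analysis and Insights

### 4.1 Privacy of the Softmax Classifier

**Assumption 1.** $B\ge2$, and $x_1,\dots,x_B$ are fixed and affinely independent.

**Assumption 2.** $\sigma$ is real analytic, $\sigma'(t)\to1$ as $t\to+\infty$, and $\sigma,\sigma',\sigma''$ are $o(1/|t|)$ as $t\to-\infty$.

Softplus, GELU and SiLU satisfy Assumption 2. "Almost every" refers to Lebesgue measure on the weights at the moment the gradient is taken.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Take the softmax classifier and any labels, unknown to the server. For almost every $(W,C,b)$:*

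*(a) If $(K-1)(w+1)>B(w+1-B)$, then $\mathcal S$ contains a nonconstant smooth curve through $X$, even if the labels are revealed.*

*(b) If $(K-1)(w+1)\le B(w+1-B)$, then $\mathcal S$ is countable. It is finite for softplus, GELU and SiLU.*

*(c) If $B\ge K$ and $(w-2K+1)(B-K+1)\ge B(B-1)$, then $\mathcal S$ consists of the reorderings of $X$.*

*(d) If $B<K$, then $\mathcal S$ contains almost every batch with the same affine hull as $X$. If also $B\le w$, it contains no batch with a different hull.*

The batch sizes exposed by (b) are those with
$$\Big|B-\frac{w+1}2\Big|\le\frac{w+1}2\sqrt{1-\frac{4(K-1)}{w+1}} .$$
There are none when $K-1>(w+1)/4$. Whenever this window starts above $B=2$, enlarging a batch can destroy its ambiguity. For $B\le w$, that ambiguity is due to the secrecy of the classifier:

**Proposition 1.** *Let Assumptions 1 and 2 hold and $B\le w$. If the softmax classifier is public, then for almost every $(C,b)$, the candidate set is countable for almost every $W$.*

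The last hidden layer in HyperFL's main experiments has $w=128$. At that width, with $n\ge B-1$ and any of the three named activations, Theorem 1 gives:

| Classes | Continuum | Finitely many | Guaranteed unique |
|---|---|---|---|
| $K=10$ | $2\le B\le9$ or $B\ge120$ | $10\le B\le119$ | $10\le B\le100$ |
| $K=62$ | every $B\ge2$ | none | none |

The batch size $50$ used for the ten-class tasks lies in the unique range. Those experiments use LeakyReLU, which is not analytic and which Theorem 1 does not cover. The theorem does extend to smooth leaky activations.

**Proposition 2.** *Fix $w,B,K$ and a $\sigma$ satisfying Assumption 2. Theorem 1 holds for the activation $\alpha t+(1-\alpha)\sigma(t)$ for all but finitely many $\alpha\in[0,1)$.*

### 4.2 A Lower Bound for Other Classifiers

**Assumption 3.** No derivative $\partial\ell_y/\partial z_i$ vanishes identically. The server knows the labels, and each label present in the batch occurs at least $\beta$ times.

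**Theorem 2.** *Let Assumptions 1 and 3 hold, let $B\le w$, and let $\sigma_0$ be nonconstant and real analytic.*

*(a) If $\rho>B(w+1-B)$, then with activation $\sigma_0$ the set $\mathcal S$ contains a nonconstant smooth curve through $X$ for almost every $(W,\phi)$.*

*(b) If $\rho\le\beta(w+1-B)$, then for almost every $(\varepsilon,\nu)\in\mathbb R^2$ the following holds. With activation $\sigma_0(t)+\varepsilon\sin\nu t$, the set $\mathcal S$ is countable for almost every $(W,\phi)$.*

For a single-label batch $\beta=B$, and the two conditions are complementary. Since $\rho\le D$, no classifier in this class improves on the parameter threshold of Theorem 1. The perturbation may be arbitrarily small, but it cannot be dropped. With $\sigma_0(t)=t$ and $\ell=\sum_iz_i$, the gradient reveals only the batch mean.

### 4.3 A Second Shared Layer

**Theorem 3.** *Let Assumptions 1 and 2 hold and $w\ge2B-1$. Suppose the layer feeds a second shared dense layer with biases, whose gradient the server also sees. For almost every $W$, and whatever follows the second layer, the batch is determined up to order whenever both gradient matrices have rank $B$.*

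*The rank condition holds for almost all weights if the second layer has width at least $B$, uses $\sigma$, and feeds a softmax classifier.*

**Scope.** Parts (b) and (c) of Theorem 1 also apply to the last dense layer of a deeper extractor, where they identify that layer's inputs. The ambiguity statements require that no other layer's gradient be shared. They also allow approximate recovery from priors, since the affine hull leaks when $B\le w$.

## 5 Conclusion

For one smooth shared layer and one exact gradient, a private softmax classifier generically leaves a continuum of batches exactly when it has more than $B(w+1-B)$ free parameters. Below that size, any protection against narrowing the batch to a countable list must come from elsewhere, such as computational cost or finite precision. It remains open whether recovery can be efficient and stable near the threshold, whether the $2K-1$ extra neurons are needed, and what the threshold becomes for several local steps.

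## A Proofs of Theoretical Results

### A.1 Common Lemmas

A nonzero analytic function on $\mathbb R^N$ vanishes only on a null set. Hence an analytic matrix attains its largest rank on an open set of full measure. Finitely many such rank conditions, each met somewhere, hold together almost everywhere.

In this subsection $\sigma$ is any nonconstant analytic function. Since $X$ has rank $B$, the linear map $W\mapsto T$ is onto. It suffices to prove statements for almost every $\omega=(T,\phi)$.

The batches with the same affine hull as $X$ are the $XA$ with $A$ in the group
$$\mathbb A=\{A\in GL_B(\mathbb R):\mathbf 1^\top A=\mathbf 1^\top\},\qquad\dim\mathbb A=B(B-1).$$
If $\operatorname{rank}\Delta=B$, the row space of $G$ is the column space of $X$. Then $G=\Delta'X'^\top$ forces $X'=XA$ with $A\in\mathbb A$. We call this the *hull argument*.

For a label vector $y$ define
$$\Psi_y(A,\omega)=\big(TA^{-1},\ \Delta_y(\omega)A^\top\big).$$
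Then $XA\in\mathcal S$ if and only if, for some allowed $y'$ and some $\omega'$,
$$\Psi_{y'}(A,\omega')=\Psi_y(I,\omega).\tag{1}$$
The group acts linearly on the target by $A\cdot(T,\Delta)=(TA^{-1},\Delta A^\top)$, and $\Psi_y(AA',\omega)=A\cdot\Psi_y(A',\omega)$. So the rank of $\Psi_y$ depends only on $\omega$.

At $(I,\omega)$, the kernel of the differential is given by $\mathbf 1^\top\dot A=0$, $\dot T=T\dot A$ and $\mathcal J=0$, where
$$\mathcal J(\dot A,\dot\phi)=\Delta\dot A^\top+\sigma''(T)\odot U\odot(T\dot A)+\sigma'(T)\odot\dot U.\tag{2}$$
Here $\dot U$ is the variation caused by $\dot\phi$ and $\dot Z=\sigma'(T)\odot(T\dot A)$. We always impose $\mathbf 1^\top\dot A=0$. The rank of $\Psi_y$ is $wB+\operatorname{rank}\mathcal J$. The projection of $\ker\mathcal J$ to the $\dot A$ coordinates has dimension
$$B(B-1)+\operatorname{rank}\big(\mathcal J|_{\dot A=0}\big)-\operatorname{rank}\mathcal J.\tag{3}$$
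The middle term is at most $\rho$. It equals $\rho$ almost everywhere, because $\sigma(\mathbb R)$ has interior and $\sigma'\neq0$ almost everywhere.

**Lemma 1.** *If $\rho>B(w+1-B)$, then for almost every $\omega$ the set $\mathcal S$ contains a nonconstant smooth curve through $X$, with the true labels.*

*Proof.* Almost everywhere $\Psi_y$ has locally constant rank. Its fiber through $(I,\omega)$ is then locally a manifold tangent to the kernel. Since $\operatorname{rank}\mathcal J\le wB$, the dimension (3) is at least $\rho-B(w+1-B)>0$. Take a curve in the fiber with $\dot A\ne0$. ∎

**Lemma 2.** *Suppose $\operatorname{rank}\Delta=B$ almost everywhere. Suppose also that all allowed label vectors have the same $\rho$, and that for each of them $\mathcal J$ has rank $B(B-1)+\rho$ somewhere. Put $m=wB+B(B-1)+\rho$.*

*(i) If $E$ is $\mathbb A$-invariant and has $m$-dimensional Hausdorff measure zero, then $\Psi_y(I,\omega)\notin E$ for almost every $\omega$.*

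*(ii) $\mathcal S$ is countable for almost every $\omega$.*

*Proof.* (i) The largest rank of $\Psi_y$ is $m$. Near almost every point it is therefore, up to diffeomorphisms, a projection onto an $m$-plane. So $\Psi_y^{-1}(E)$ is null. By invariance this preimage has the form $\mathbb A\times N$, and $N$ is null by Fubini's theorem.

(ii) A smooth map sends its points of rank below $m$ to a set of $m$-dimensional measure zero (Federer 1969, 3.4.3). By (i), for almost every $\omega$ all solutions of (1) are points of rank $m$. For each $y'$ they form a manifold. On it (3) vanishes, so $A$ is locally constant and takes countably many values. The hull argument completes the proof. ∎

### A.2 Proof of Theorem 1

We prove full rank by switching off a chosen set of entries. A *pattern* is a family $I_1,\dots,I_w\subseteq[B]$ with union $[B]$. Entry $(i,j)$ is *active* if $j\in I_i$. The *limit model* replaces $\sigma(t_{ij})$ and $\sigma'(t_{ij})$ by $0$ at inactive entries. Its variables are the active $t_{ij}$, $C$ and $b$. When all entries are active, it is the original model.

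Write $c_i$ for column $i$ of $C$. We say that $R$ is *in general position* if any $k$ of its columns are independent.

**Lemma 3.** *In any limit model, the following are nonzero almost everywhere:*

*(i) every nonzero homogeneous polynomial in the active entries of $\Delta$;*

*(ii) every nonzero polynomial in the active entries of $Z$ and the entries of $C$ and $R$.*

*Proof.* (i) Put $b=0$ and $C=\epsilon C^0$. As $\epsilon\to0$, we have $r_j\to r_j^0=\mathbf 1/K-e_{y_j}\ne0$. Choose $C^0$ with all $\langle c_i^0,r_j^0\rangle\ne0$. The active entries of $\Delta/\epsilon$ tend to $\sigma'(t_{ij})\langle c_i^0,r_j^0\rangle$. These limits vary independently over intervals, so the polynomial cannot vanish on all of them.

(ii) Put $b=0$ and $q_j=\exp(Cz_j)$. The map $q_j\mapsto r_j$ is rational and has open image. Clearing denominators gives a finite sum
$$\sum_\gamma P_\gamma(Z,C)\,e^{\langle\gamma,CZ\rangle}$$
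over distinct integer matrices $\gamma$, with at least one term and nonzero polynomials $P_\gamma$.

Each column has an active entry, and the monomial $C_{ai}z_{ij}$ occurs only in $(CZ)_{aj}$. So the quadratic forms $\langle\gamma,CZ\rangle$ are distinct. Along a generic ray in $(Z,C)$, one term dominates at infinity. The sum is thus a nonzero analytic function of $(Z,C)$. It stays nonzero after substituting $z_{ij}=\sigma(t_{ij})$, since $\sigma(\mathbb R)$ has interior. ∎

Let $Q$ send $(\dot C,\dot b)$ to the active entries of $\dot U$, with $Z$ held fixed:
$$\dot U_{ij}=\langle\dot c_i,r_j\rangle+\langle c_i,H_j(\dot Cz_j+\dot b)\rangle,\qquad H_j=\operatorname{diag}(p_j)-p_jp_j^\top.$$

**Lemma 4.** *If all $|I_i|\ge k$ and at least $k$ of the sets have size at least $k+1$, then $Q$ is injective almost everywhere. If $B\le k$ and all entries are active, then $Q$ is onto almost everywhere.*

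*Proof.* The minors of $Q$ are polynomials in $(Z,C,R)$. By Lemma 3(ii), we may treat these as independent variables and exhibit one point of full rank. Take $Z=0$. For the second claim, take linearly independent $r_j$.

For the first claim, number the large sets $I_1,\dots,I_k$ and pick $k+1$ elements of each. For the elements picked from $I_i$, let $\xi_j$ be the signed $k\times k$ minors of the corresponding columns of $R$, so that $\sum_j\xi_jr_j=0$. Put $N_i=\sum_j\xi_jH_j$.

The polynomial $\det N_i$ has top-degree part $\det(-\sum_j\xi_jr_jr_j^\top)$. This is nonzero when the $k+1$ vectors span $\mathbb R^k$ and sum to zero, because the $\xi_j$ are then equal and nonzero. So we can choose $R$ in general position with every $N_i$ invertible.

Take $c_i=N_i^{-1}e_i$ for $i\le k$. As $N_i$ is symmetric, a kernel vector satisfies
$$0=\sum_j\xi_j\dot U_{ij}=\langle c_i,N_i\dot b\rangle=\dot b_i .$$
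Thus $\dot b=0$. Each $\dot c_i$ is then orthogonal to $k$ independent vectors $r_j$, so $\dot C=0$. ∎

Let $P$ send $\dot A$ to the inactive entries of $\Delta\dot A^\top$ in the limit model.

**Lemma 5.** *Let $k<B\le w$. For $i>B$, let integers $0\le n_i\le B-k$ satisfy $\sum_{i>B}n_i\ge B(k-1)$. There is a pattern with $|I_i|=k$ for $i\le B$ and $|I_i|=B-n_i$ for $i>B$ for which $P$ is injective almost everywhere.*

*Proof.* For $i\le B$, take the cyclic interval $I_i=\{i,\dots,i+k-1\}$ modulo $B$. Cut the periodic sequence $1,\dots,B,1,\dots,B,\dots$ into consecutive blocks of lengths $n_i$. For $i>B$, let $I_i$ be the complement of its block.

Fix $j$. It is missed by exactly $B-k$ of the intervals and by at least $k-1$ later sets. Select those intervals and $k-1$ such later sets. This gives $B-1$ subsets of $[B]\setminus\{j\}$.

Any $s\ge1$ selected intervals cover at least $s+k-1$ points, and each later set has at least $k$ points. Hall's condition therefore holds, and the selected sets have distinct representatives.

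Consequently, the minor of $\Delta$ on the selected rows and the columns other than $j$ is a nonzero homogeneous polynomial in the active entries. By Lemma 3(i) it is nonzero almost everywhere. For a selected row $i$ we have $(\Delta\dot A^\top)_{ij}=\sum_{l\ne j}\Delta_{il}\dot A_{jl}$. So $P\dot A=0$ forces $\dot A_{jl}=0$ for $l\ne j$. Thus $\dot A$ is diagonal, and $\mathbf 1^\top\dot A=0$ gives $\dot A=0$. ∎

**Lemma 6.** *Consider a set of rows of (2), with unknowns $(\dot A,\eta)$, where $\dot U$ is linear in $(\dot Z,\eta)$ with coefficients analytic in $(Z,C,b)$. Suppose that on these rows, at some point of a limit model:*

- *$\sigma'$ is nonzero at the active entries;*
- *$P$ is injective;*
- *the map from $\eta$ to the active entries of $\dot U$, at $\dot Z=0$, is injective.*

*Then the system is injective for almost every $\omega$ in the original model.*

*Proof.* Set the inactive $t_{ij}$ to $-M$ and let $M\to\infty$. Then $Z$, $U$ and $\Delta$ tend to their limit values, while $T\dot A$ and $\dot Z$ are $O(M)\|\dot A\|$. For a kernel vector, Assumption 2 and the inactive equations give
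$$\|\dot A\|\le o(1)\|\dot A\|+o(1/M)\|\eta\|.$$
The active equations give $\|\eta\|\le O(M)\|\dot A\|$. For large $M$ both unknowns vanish. Injectivity at one point implies injectivity almost everywhere. ∎

**Proof of (a).** Apply Lemma 4 with all entries active.

- If $B\le k$, then $\rho=wB>B(w+1-B)$.
- If $B>k$ and $w\ge k$, then $\rho=k(w+1)>B(w+1-B)$.
- If $w<k<B$, then $B(w+1-B)<0\le\rho$.

Lemma 1 applies in each case. ∎

**Proof of (b).** The hypothesis is equivalent to
$$w(B-k)\ge B(B-1)+k.\tag{4}$$
Hence $B>k$. Since $(B+k-1)(B-k)=B(B-1)+k-k^2$, also $w\ge B+k$.

In Lemma 5, take $n_i=B-k-1$ for $k$ indices $i>B$, and $n_i=B-k$ for the rest. By (4),
$$\sum_{i>B}n_i=(w-B)(B-k)-k\ge B(k-1).$$
The resulting pattern meets the first hypothesis of Lemma 4. By Lemma 6, $\mathcal J$ is injective almost everywhere, for every label vector. In particular $\rho=k(w+1)$. Lemma 3(i) gives $\operatorname{rank}\Delta=B$ almost everywhere, so $\mathcal S$ is countable by Lemma 2.

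For the three named activations, $\mathcal S$ is definable in the real field with $\exp$ and $\operatorname{erf}$. This structure is o-minimal (Wilkie 1999), so its countable definable sets are finite. ∎

Part (c) needs one more lemma, which says that a fresh neuron rejects any fixed wrong candidate. Write $\Sigma(t)=\operatorname{diag}\sigma'(t)$ for $t\in\mathbb R^B$.

**Lemma 7.** *Let $\sigma$ be analytic, with $\sigma'\to1$ at $+\infty$ and $\sigma'\to\alpha\in[0,1)$ at $-\infty$. Let $B>k$, and let $R,R'$ be in general position with row spaces $\mathcal R,\mathcal R'$. If $A\in\mathbb A$ is not a permutation matrix, then for almost every $(t,c)\in\mathbb R^B\times\mathbb R^k$,*
$$A^{-1}\Sigma(t)R^\top c\notin\Sigma(A^\top t)\mathcal R'.$$

*Proof.* Otherwise the analytic matrix $[A^{-1}\Sigma(t)R^\top c\mid\Sigma(A^\top t)R'^\top]$ has rank at most $k$ everywhere. For $\tau$ without zero coordinates, put $L(\tau)=\lim_{\lambda\to\infty}\Sigma(\lambda\tau)$.

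Suppose $\tau$ and $A^\top\tau$ have no zero coordinates and at most one negative coordinate each. Then $L(\tau)R^\top$ and $L(A^\top\tau)R'^\top$ have rank $k$. Passing to the limit gives
$$L(\tau)\mathcal R=A\,L(A^\top\tau)\mathcal R'.\tag{5}$$
Taking $\tau=\mathbf 1$ yields $\mathcal R=A\mathcal R'$.

If only coordinate $l$ of $\tau$ is negative, then $L(\tau)\mathcal R\ne\mathcal R$. Indeed, equality and $r_l\ne0$ would put $e_l$ in $\mathcal R$, but no nonzero vector of $\mathcal R$ has $k$ zero coordinates. The same holds for $\mathcal R'$. By (5), it is impossible for one of $\tau,A^\top\tau$ to be positive while the other has one negative coordinate and the rest positive.

The open cones $\{\tau>0\}$ and $\{A^\top\tau>0\}$ both contain $\mathbf 1$. If they differed, one would contain a segment running from their intersection to a point outside the closure of the other. A generic such segment crosses the bounding hyperplanes one at a time. Just after the first crossing it gives an impossible $\tau$.

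So $A^\top$ maps the positive orthant onto itself, and is a permutation matrix times a positive diagonal matrix. Since $A^\top\mathbf 1=\mathbf 1$, it is a permutation matrix, a contradiction. ∎

**Proof of (c).** The hypothesis implies (4). Split the neurons into the first $w_0=w-k-1$, the next $k$, and the last one. Subscripts $0$ and $1$ refer to the first two groups. The first group will leave countably many candidates. The second will hold the logits fixed while the last neuron varies.

*Step 1: almost every point is rigid.* Let $\mathcal J_0$ be the first $w_0$ rows of (2) with
$$\dot U_0=\dot C_0^\top R+C_0^\top\dot R,$$
where $\dot R$ is now a free unknown whose first $k$ columns are zero. Call $\omega$ *rigid* if $R$ is in general position and $\mathcal J_0$ is injective.

In Lemma 5, take $n_i=B-k$ for $B<i\le w_0-k$, and $n_i=0$ afterwards. The hypothesis gives $w_0-k\ge B$ and $\sum n_i\ge B(k-1)$. The last $k$ neurons of the first group are then fully active. Almost everywhere in the limit model, their $c_i$ are independent and $R$ is in general position, by Lemma 3(ii).

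Suppose $\dot U_0$ vanishes at the active entries. On those $k$ neurons, the first $k$ columns give $\dot c_i=0$, and the remaining columns give $\dot R=0$. Every row has at least $k$ active entries, so $\dot C_0=0$. By Lemmas 6 and 3(ii), almost every $\omega$ is rigid, for every label vector.

*Step 2: only rigid candidates occur.* By the proof of (b), the number $m$ in Lemma 2 is the dimension of the domain of $\Psi_{y'}$. This map is locally Lipschitz, so it sends $\mathbb A\times\{\text{non-rigid points}\}$ to an invariant set of $m$-dimensional measure zero. By Lemma 2(i), for almost every $\omega$, every solution of (1) has $\omega'$ rigid.

*Step 3: rigid candidates are isolated.* At a rigid point, injectivity in $\dot R$ forces $C_0$ to have rank $k$. The variables $(\dot C_0,\dot R)$ inject into the tangent space at $U_0$ of the manifold of rank-$k$ matrices. Both spaces have dimension $k(w_0+B-k)$, so this injection is onto. Hence a rigid solution of (1) gives an isolated solution $(A,U_0')$ of
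$$\big(\sigma'(T_0A)\odot U_0'\big)A^\top=\Delta_0,\qquad A\in\mathbb A,\quad\operatorname{rank}U_0'=k.\tag{6}$$
The row space of $U'_0$ is $\mathcal R'$. For fixed $(T_0,\Delta_0)$, system (6) has countably many isolated solutions.

*Step 4: the last neuron rejects them.* Consider the open set of full measure where $C_1$ is invertible, $\sigma'(T_1)$ has no zero entry, and $R$ is in general position. There, replacing $T_1$ by the logits $CZ+b\mathbf 1^\top$ is a local change of coordinates. Countably many such charts cover the set.

In one chart, fix all coordinates except the pre-activations $t$ and the classifier column $c$ of the last neuron. This fixes $T_0$, $R$ and $\Delta_0$, and hence the countable list from Step 3. The last row of (1) requires
$$A^{-1}\Sigma(t)R^\top c\in\Sigma(A^\top t)\mathcal R'.$$
By Lemma 7, almost every $(t,c)$ violates this for all listed pairs in which $R'$ is in general position and $A$ is not a permutation.

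The set of $\omega$ that admit a rigid solution with $A$ not a permutation is the projection of a locally closed set, so it is measurable. Fubini's theorem shows that it is null. Step 2 and the hull argument complete the proof. ∎

**Proof of (d).** For almost every $T$, and then almost every $A\in\mathbb A$, the matrix $\sigma'(TA)$ has no zero entry. Define $U'$ by $\sigma'(TA)\odot U'=\Delta A^{-\top}$. It remains to realize $U'$ with a softmax classifier.

Since $B\le k$, we may take $y_j'=j$. Put $b'=(\log\epsilon)\mathbf 1$, so that
$$p_j'=\frac{\epsilon\exp(C'z_j')}{1+\epsilon\,\mathbf 1^\top\exp(C'z_j')}.$$
This extends smoothly through $\epsilon=0$. There, column $j$ of $C'^\top R'$ equals $-C'^\top e_j$, so the map $C'\mapsto C'^\top R'$ is linear and onto. The implicit function theorem solves $C'^\top R'=U'$ for small $\epsilon>0$. Hence $XA\in\mathcal S$. The last claim follows from Lemma 3(i) and the hull argument. ∎

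### A.3 Proofs of Propositions 1 and 2

For Proposition 1, take $I_i=\{i\}$ for $i\le B$ and make the other neurons fully active. The entries of $P\dot A$ are $\Delta_{ii}\dot A_{ji}$ for $j\ne i$, so $P$ is injective almost everywhere. Apply Lemma 6 with no $\eta$. By Fubini's theorem and Lemma 3(i), almost every fixed $(C,b)$ then satisfies the hypotheses of Lemma 2 with $D=\rho=0$. ∎

For Proposition 2, note that decay at $-\infty$ was used only through Lemma 6, to show that finitely many minors of $\mathcal J$ and $\mathcal J_0$ are not identically zero. Evaluate each minor at a point where it is nonzero for $\alpha=0$. The result is a nonzero analytic function of $\alpha\in\mathbb R$, so it has finitely many zeros in $[0,1]$. Lemma 7 already allows $\alpha>0$, and the other steps are unchanged. ∎

### A.4 Proof of Theorem 2

Part (a) is Lemma 1. For part (b), put $q=w+1-B$.

*A balanced basis.* The rows of $\partial U/\partial\phi$ are indexed by the entries $(i,j)$ of $U$. At generic $(Z,\phi)$ they define a matroid of rank $\rho$, invariant under permutations of examples with equal labels. For $F\subseteq[B]$, let $f(F)$ be the rank of all entries with $j\in F$. By matroid intersection (Edmonds 1970), the largest independent set with at most $q$ entries in each column has size
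$$\min_{F\subseteq[B]}\ \big[f(F)+q(B-|F|)\big].$$
The bracket is submodular, so its minimizers are closed under intersection. The smallest minimizer is therefore invariant, and is a union of label classes. If it is $[B]$, the minimum is $\rho$. Otherwise the minimum is at least $q\beta\ge\rho$.

So there is a basis with at most $q$ entries in each column. In each column, choose $B-1$ entries outside this basis, and call their union $O$.

*A nonzero minor.* Fix $(T,\phi)$ such that, for the activation $\sigma_0$:

- the entries of $T$ are linearly independent over $\mathbb Q$;
- any $B-1$ rows of $T$, together with $\mathbf 1^\top$, are linearly independent;
- $U$ and $\sigma_0'(T)$ have no zero entry;
- the basis rows of $\partial U/\partial\phi$ are independent.

Almost every point qualifies. Restrict $\dot\phi$ to $\rho$ coordinates on which the basis rows form an invertible matrix. Keep only the entries of (2) in $O$ and in the basis. This gives a square system of size $B(B-1)+\rho$.

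Replace each $\sigma''(t_{ij})$ by an indeterminate $s_{ij}$, which occurs only in equation $(i,j)$. In the determinant, the coefficient of $\prod_{(i,j)\in O}s_{ij}$ is the determinant of the system whose equations in $O$ are replaced by $U_{ij}(T\dot A)_{ij}=0$. Column by column, these equations and $\mathbf 1^\top\dot A=0$ force $\dot A=0$. The basis equations then force $\dot\phi=0$. So the determinant is a nonzero polynomial in $s$. Choose $s^*$ where it does not vanish.

*Realizing $s^*$.* Take $\lambda>\max_{i,j}|s^*_{ij}-\sigma_0''(t_{ij})|$. By Kronecker's theorem there is a sequence $\nu\to\infty$ along which
$$\sigma_0''(t_{ij})-\lambda\sin\nu t_{ij}\to s_{ij}^*\quad\text{for all }i,j.$$
With $\varepsilon=\lambda/\nu^2$, the values of $(\sigma,\sigma',\sigma'')$ at $T$ tend to $(\sigma_0(T),\sigma_0'(T),s^*)$. The minor is thus a nonzero analytic function of $(\varepsilon,\nu)$.

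Similarly, taking $\varepsilon=\lambda/\nu$ with $\lambda$ large lets $\sigma'(T)$ approach any prescribed matrix while $\sigma(T)\to\sigma_0(T)$. As $U$ has no zero entry and $B\le w$, some $B\times B$ minor of $\Delta$ is also a nonzero analytic function of $(\varepsilon,\nu)$. Lemma 2 therefore applies for almost every $(\varepsilon,\nu)$. ∎

### A.5 Proof of Theorem 3

Apply the hull argument to both layers. Every candidate has $X'=XA$ and $\sigma(TA)=\sigma(T)A'$ with $A,A'\in\mathbb A$. Let $a,a'$ be corresponding columns of $A,A'$. Then every row $t_i$ of $T$ is a zero of
$$F(a,a',t)=\sigma(\langle a,t\rangle)-\langle a',\sigma(t)\rangle.$$
Suppose $a$ is not a coordinate vector. Its entries sum to one, so it has two nonzero entries $a_j,a_l$. Then $\partial_{t_j}\partial_{t_l}F=a_ja_l\,\sigma''(\langle a,t\rangle)$ is not identically zero.

By analyticity, at every zero of $F(a,a',\cdot)$ there is a multi-index $\gamma$ with $\partial_t^\gamma F=0$ and $\nabla_t\partial_t^\gamma F\ne0$. Choose one such multi-index for each row. This covers the solutions $(a,a',T)$ with $a$ not a coordinate vector by countably many manifolds of codimension $w$. Each has dimension
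$$2(B-1)+wB-w<wB,$$
so its projection to $T$ is null. For every other $T$, all columns of $A$ are coordinate vectors, and $A$ is a permutation matrix.

It remains to check the rank condition for the softmax classifier. For almost every $T$ the columns of $Z$ are affinely independent. Lemma 3(i), applied to the second layer, then shows that its gradient has rank $B$ almost everywhere.

For the first layer, take second-layer weights $\epsilon V$. Fix its biases and the classifier so that, as $\epsilon\to0$, its error matrix tends to a matrix $\Delta_2$ with nonzero columns. This limit does not depend on $T$. For generic $V$, the matrix $V^\top\Delta_2$ has no zero entry, and
$$\Delta/\epsilon\to\sigma'(T)\odot(V^\top\Delta_2).$$
The entries of this limit vary independently over intervals, so it has rank $B$ for some $T$. Hence $\operatorname{rank}\Delta=B$ almost everywhere. ∎
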